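# Many Nested Instrumental Variables: Effective Number of Versions, Optimal Tests and Generalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two versions of a binary instrumental variable (IV) are nested if everyone who complies under the weaker one also complies under the stronger one. Wang, Zhao, Dukes and Zhang (2024) test generalizability by comparing treatment effects among always-compliers and switchers. Nesting gives their tests a causal meaning, but the test statistics make no use of it. We ask whether nesting can also supply power, and how much. With $n$ participants and $K$ versions, the smallest detectable departure from homogeneity is of order $K^{1/4}/\sqrt n$ without nesting. If the versions form a known chain, it is of order $\min(K,n^{4/9})^{1/4}/\sqrt n$. Generalizability can therefore be tested at the rate $n^{-7/18}$ however often the encouragement is strengthened, with no smoothness assumption, and this rate cannot be improved. If the encouragement has two or three separately ordered components, the corresponding rates are $n^{-5/16}$ and $n^{-17/66}$. With four or more components, or with a chain of unknown order, nesting does not improve the rate. These upper and lower bounds agree up to constants. The optimal test pools versions along a tree grown on the compliance records, and it is valid in finite samples even if nesting fails.

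## 1 Introduction

### 1.1 Nested instrumental variables; switchers; generalizability

In a trial with noncompliance, random assignment identifies the average treatment effect among compliers (Angrist et al., 1996). Who complies depends on how treatment is offered. Wang et al. (2024) exploit this dependence when one offer is nested within another. They identify the average effects among always-compliers (ACOATE) and among switchers (SWATE), who comply only under the stronger offer. Standard conditions for generalizing an IV estimate force these two effects to agree, which leads to overidentification tests in the tradition of Sargan (1958). Later work gives design-based inference for two nested versions (Chen et al., 2025), and covariate-adjusted comparisons of complier effects across instruments or studies (Wang et al., 2026; Armendariz and Huber, 2026).

### 1.2 A trial with many versions of an IV

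In the Prostate, Lung, Colorectal and Ovarian (PLCO) trial studied by Wang et al. (2024), the consent process changed once. A trial may instead keep adding reminders, payments and clinic hours, or randomize the size of an incentive. The number of versions is then large, and each is seen by few participants. The supplement of Wang et al. (2024) describes such designs by a partial order on versions.

Two existing approaches apply. The first treats versions as unordered labels, as in overidentification tests with many instruments (Chao et al., 2014) and the multisite analysis of de Chaisemartin and Deeb (2026). Its power declines as versions are added. The second approximates the regressions by smooth functions (Heckman et al., 2010), and the available optimality theory assumes smoothness (Ingster, 1993; Breunig and Chen, 2020). Changes of protocol need not be smooth. This raises our question: *how much does the nested IV assumption, by itself, help in testing generalizability?*

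### 1.3 Implications of nesting for power

Between two nested versions, the intention-to-treat (ITT) effect on a bounded outcome can move only as far as the compliance rate moves. Frandsen et al. (2023) use an inequality of this kind to test the validity of judge instruments. We use it to locate heterogeneity. Versions with nearly equal compliance can be pooled, but compliance is unknown and is poorly estimated at any one version. The best attainable rates are given in Table 1.

**Table 1.** Minimax rates with a bounded number of participants per version.

| What is known about the versions | Rate |
|---|---|
| A chain, and all compliance rates | $n^{-2/5}$ |
| A chain | $n^{-7/18}$ |
| Two ordered components | $n^{-5/16}$ |
| Three ordered components | $n^{-17/66}$ |
| Four or more ordered components | $n^{-1/4}$ |
| A chain of unknown order, or no nesting | $n^{-1/4}$ |

The exponent $2/5$ is Ingster's exponent for Lipschitz signals. The formula of Lepski and Spokoiny (1999) for spatially inhomogeneous signals gives $3/8$ at the indices that correspond to bounded variation. Our exponent $7/18$ lies strictly between them, because the compliance records reveal only roughly where the variation occurs. To our knowledge, the three intermediate rates in Table 1 are new. Our lower bounds combine Ingster's random signs and the antichain constructions of isotonic regression (Han et al., 2019) with a randomly placed compliance staircase that is shared by the null and the alternative.

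Section 2 sets up the problem, Section 3 constructs the test, and Section 4 states the minimax results. Section 5 returns to the PLCO trial and Section 6 discusses limitations. All proofs are in the Supporting Information.

## 2 Nested IV framework with many versions

### 2.1 Potential outcomes; identification assumptions

Let $\mathcal G$ be a set of $K\ge2$ versions with a known partial order $\preceq$. A participant enrolled under version $g$ receives an assignment $A\in\{0,1\}$, so that the IV takes the value $Z=0_g$ or $Z=1_g$. Write $D(z)\in\{0,1\}$ for the potential treatment and $Y(d)$ for the potential outcome. Let $\mathrm{CO}_g=\{D(0_g)=0,\ D(1_g)=1\}$ be the event of being a complier under $g$.

**Assumption 1 (Design and standard IV assumptions).**

1. Under each version, $m\ge3$ independent and identically distributed participants are enrolled, independently across versions. Thus $n=mK$.
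2. Within each version, $A$ is a fair coin independent of the potential outcomes.
3. We observe the version, $A$, $D=D(Z)$ and $Y=Y(D)$, where $Y(0),Y(1)\in[0,1]$.

**Assumption 2 (Nested IV assumptions).**

1. *Mean effect exchangeability.* The mean effects of $1_g$ versus $0_g$ on $D$ and on $Y$ are the same among those enrolled under $g$ as in the pooled population.
2. *Partial monotonicity.* $D(1_g)\ge D(0_g)$ for every $g$.
3. *Nested IV.* If $g\preceq h$, then $\mathrm{CO}_g\subseteq\mathrm{CO}_h$.
4. *Switcher proportion.* If $g\preceq h$, then $P(\mathrm{CO}_h\setminus\mathrm{CO}_g)\le s$, for a given $s\in(0,1]$.

The first three parts of Assumption 2 follow Wang et al. (2024), without covariates. The fourth is vacuous when $s=1$. No lower bound on instrument strength is imposed. Baseline risk and the share of always-takers may vary arbitrarily across versions.

### 2.2 Causal estimands; the null hypothesis

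The compliance rate and the ITT effect of version $g$ are
$$
\begin{aligned}
\eta_g&=E[D\mid Z=1_g]-E[D\mid Z=0_g]=P(\mathrm{CO}_g),\\
\delta_g&=E[Y\mid Z=1_g]-E[Y\mid Z=0_g]=E[\{Y(1)-Y(0)\}1_{\mathrm{CO}_g}].
\end{aligned}
$$
Hence $|\delta_g|\le\eta_g$, and nesting gives
$$
|\delta_h-\delta_g|\le\eta_h-\eta_g\le s\qquad\text{whenever } g\preceq h. \tag{1}
$$
The complier effect under $g$ is $\delta_g/\eta_g$. The SWATE for $g\preceq h$ is $(\delta_h-\delta_g)/(\eta_h-\eta_g)$. We measure the failure of generalizability by the population overidentification criterion
$$
\Delta^2=\min_{\theta}\frac1K\sum_{g\in\mathcal G}(\delta_g-\theta\eta_g)^2 .
$$
The minimum is attained in $[-1,1]$. Thus $\Delta$ is the root mean squared error made when all ITT effects are predicted from one treatment effect. Up to normalization, $\Delta^2$ is the variance of complier effects weighted by squared compliance, which de Chaisemartin and Deeb (2026) estimate for unordered sites.

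The null hypothesis is $H_0:\Delta=0$. On a chain, it says that the ACOATE and all SWATEs coincide wherever they are defined. It is implied by either homogeneity condition of Wang et al. (2024), imposed for every version.

Fix $\alpha\in(0,1/2)$. The *minimax separation* $\epsilon^*$ is the infimum of those $\epsilon$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha$ whenever $\Delta\ge\epsilon$. Both requirements range over all laws satisfying Assumptions 1 and 2. Constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha$ and on the dimension $q$ introduced next.

## 3 Estimation and inference

Take three disjoint folds of $\lfloor m/3\rfloor$ participants from each version. For $j=0,1,2$, let $\hat\eta^{(j)}_g$ and $\hat\delta^{(j)}_g$ be the averages of $(4A-2)D$ and $(4A-2)Y$ over fold $j$ of version $g$. They are unbiased for $\eta_g$ and $\delta_g$.

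We describe the procedure for the grid $\{0,\dots,N-1\}^q$ with the coordinatewise order. A chain is the case $q=1$. If $\mathcal G$ is partitioned into several chains, Steps I and II are run on each chain separately.

A *dyadic cube* of side $\ell\in\{1,2,4,\dots\}$ is a set $\ell i+\{0,\dots,\ell-1\}^q$ with $i\in\mathbb Z^q$. The *root* is the smallest dyadic cube containing the grid. By a *cube* we mean a dyadic subcube of the root that meets the grid. A cube $I$ has diagonal neighbors $I^\pm=I\pm\ell\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, and it is *interior* if both lie in the grid. Put
$$
\hat V_I=\ell^{-q}\sum_{g\in I^+}\hat\eta^{(0)}_g-\ell^{-q}\sum_{g\in I^-}\hat\eta^{(0)}_g
$$
for interior cubes, and $\hat V_I=s$ for the others. By nesting, $E\hat V_I$ bounds the change in compliance inside $I$.

The tuning parameters are $\ell_0\in(0,\infty]$ and a power of two $M\geq 1$. Let $\tau=40\sqrt{q+1}$.

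**Step I.** Flag a cube of side $\ell$ if $\ell>\ell_0$ or $\hat V_I>\tau(m\ell^q)^{-1/2}$. Starting at the root, split a cube into its children whenever it is flagged and $\ell>M$.

**Step II.** Cut each leaf of side $\ell$ into cubes of side $\max(1,\ell/M)$. Their intersections with the grid are the *bins*. Let $\kappa$ be the number of bins, and let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal G}$ that averages within bins.

**Step III.** Compute
$$
T(\theta)=\big\langle\Pi(\hat\delta^{(1)}-\theta\hat\eta^{(1)}),\ \Pi(\hat\delta^{(2)}-\theta\hat\eta^{(2)})\big\rangle,
\qquad
\hat\Delta^2=\frac1K\min_{|\theta|\le1}\max\{T(\theta),0\}.
$$
Reject $H_0$ if $n\hat\Delta^2>80\sqrt{\kappa/\alpha}$.

Step I stops at the resolution at which compliance can be learned. Step II deliberately goes further.

**Proposition 1.** *Let the bins be any partition of $\mathcal G$ chosen from fold 0, and put $\mathcal E=\|\delta-\Pi\delta\|^2+\|\eta-\Pi\eta\|^2$. Under Assumption 1 and parts 1 and 2 of Assumption 2, the test in Step III has level $\alpha$. If in addition $E\kappa\le Ck$ and $mE\mathcal E\le C\sqrt k$, then*
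$$
E(\hat\Delta-\Delta)^2\le C'\frac{\sqrt k}{n},\qquad P(H_0\text{ is not rejected})\le C'\frac{\sqrt k}{n\Delta^2},
$$
*where $C'$ depends only on $C$ and $\alpha$.*

Nesting is therefore needed only for power. Putting each version in its own bin gives $k=K$ and the rate $K^{1/4}/\sqrt n$.

## 4 Minimax rates

### 4.1 Chains and unions of chains

Suppose that $\mathcal G$ is partitioned into $J$ chains, as when each of $J$ centers strengthens its own protocol over time. By Dilworth's (1950) theorem, such a partition exists exactly when no $J+1$ versions are pairwise incomparable.

**Theorem 1.** *Suppose that $\mathcal G$ is partitioned into $J$ chains and that $ns^2\ge J$. Let*
$$
k=\min\{K,\ (nJ^2s^2)^{4/9}\}.
$$
*Then $\epsilon^*\le Ck^{1/4}/\sqrt n$. If $\mathcal G$ consists of $J$ mutually incomparable chains of a common length $N\ge2$, then*
$$
\epsilon^*\asymp k^{1/4}/\sqrt n .
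$$
*In particular, a single chain with $s=1$ and $K\ge n^{4/9}$ has $\epsilon^*\asymp n^{-7/18}$.*

We call $k$ the *effective number of versions*. When $k<K$, the rate is attained by Steps I–III with $\ell_0=K/b$ and $M\asymp b^{1/3}$, where $b=(nJ^2s^2)^{1/3}$.

**Remark 1 (Origin of the exponent).** Here is a heuristic for $J=s=1$. Let compliance rise in $b$ steps of height $1/b$. When $b\asymp n^{1/3}$, a step cannot be located within its stretch of $n/b$ participants. At each step, let switchers who benefit arrive slightly before switchers who are harmed. The ITT effect then has a spike of height $1/b$ on a fraction $1/M$ of the stretch, so $\Delta^2\asymp1/(b^2M)$. A test must examine $bM$ locations, which requires $\Delta^2\gtrsim\sqrt{bM}/n$. Equating the two gives $M=n^{1/9}$ and $bM=n^{4/9}$.

**Remark 2 (Unequal enrollment).** A version with $m_g\ge3$ participants can be treated as $\lfloor m_g/3\rfloor$ tied versions with three participants each. On a chain, the upper bound $Cn^{-7/18}$ therefore holds for every such allocation, with the terms of $\Delta^2$ weighted by enrollment.

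### 4.2 Encouragements with several components

An offer may combine a payment, a number of reminders and a reduction in travel time, with compliers retained when any component is strengthened. This is the analogue for nested IVs of the monotonicity conditions of Mogstad et al. (2021) and Goff (2024).

**Theorem 2.** *Let $\mathcal G=\{0,\dots,N-1\}^q$ with $N\ge2$, $q\ge2$ and $s=1$. Then $\epsilon^*\asymp k^{1/4}/\sqrt n$, where*
$$
k=\begin{cases}\min\{K,\ n^{3/4}\},&q=2,\\ \min\{K,\ (nK^{1/3})^{8/11}\},&q=3,\\ K,&q\ge4.\end{cases}
$$
*For bounded $m$, the rates are $n^{-5/16}$, $n^{-17/66}$ and $n^{-1/4}$.*

When $k<K$, the rate is attained with $\ell_0=\infty$ and $M\asymp(mN^{2q-2})^{1/(3q+2)}$.

**Remark 3 (Bounding the departure from homogeneity).** In both theorems, $\hat\Delta$ has root mean squared error at most $Ck^{1/4}/\sqrt n$. Thus $\hat\Delta+Ck^{1/4}/\sqrt{n\alpha}$ is a $1-\alpha$ upper confidence bound for $\Delta$, and the data can certify approximate homogeneity across the versions studied. Any estimator can be thresholded to give a test, so this estimation rate is optimal wherever the testing rate is.

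**Remark 4 (Smaller models).** The lower bounds use a binary outcome, one-sided noncompliance, the same population under every version, and compliance rates in $[1/4,3/4]$. They remain true if all of these restrictions are imposed.

### 4.3 Role of the order and of the compliance records

**Proposition 2.** *Let $\mathcal G$ be a single chain and let $s=1$.*

1. *If the order of the chain is unknown, or if nesting is not assumed, the minimax separation is of order $K^{1/4}/\sqrt n$.*
2. *If $\eta$ is revealed to the analyst, the minimax separation for the least favorable $\eta$ is of order $\min(K,n^{2/5})^{1/4}/\sqrt n$.*
3. *For testing the ITT null $\delta=0$ against $\|\delta\|/\sqrt K\ge\epsilon$, the minimax separation is of order $\min(K,n^{4/9})^{1/4}/\sqrt n$. Tests that do not use $D$ require $\epsilon\ge c\min(K,n^{1/2})^{1/4}/\sqrt n$.*

Part 1 applies to every test that is invariant to relabeling the versions. Such tests are suboptimal on a chain once $K\gg n^{4/9}$. Part 2 shows that having to learn compliance costs a power of $n$.

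Part 3 concerns a hypothesis that does not involve compliance at all. Rubin (1998) observed that compliance data can make tests of no effect more powerful. With many nested versions, these data improve the rate itself, from at best $n^{-3/8}$ to $n^{-7/18}$.

## 5 Revisiting the PLCO study

Wang et al. (2024) analyze $n=18{,}362$ participants at the Henry Ford Health System and estimate that about 32% are switchers. Suppose that recruitment also improved within each consent period, and that one assumes only that later offers retain earlier compliers. Each three consecutive participants could then be given their own version, so that $K\approx6{,}100$. With $s=0.32$, the effective number of versions is $(ns^2)^{4/9}\approx29$, and $(K/k)^{1/4}\approx3.8$. These figures ignore constants. They indicate the scale of the gain and are not a power calculation.

## 6 Discussion

With a few versions, nesting tells us whom an overidentification test is about. With many versions, it also takes the place of a smoothness assumption. The gain requires a known order, and on grids it disappears at four components.

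Several limitations remain. The constants in Steps I and III were chosen for short proofs and are conservative, and we have not studied numerical performance. For a general partial order, Theorem 1 gives only an upper bound. Continuous covariates are not treated. Finally, as in Wang et al. (2024), a rejection may reflect a failure of exclusion or exchangeability, and a small $\Delta$ says nothing about people who comply under no version.

---

# Supporting Information

## S1 Proof of Proposition 1

Condition on fold 0, so that $\Pi$ is fixed. Write
$$
r_\theta=\delta-\theta\eta,\qquad e^{(j)}_\theta=(\hat\delta^{(j)}-\delta)-\theta(\hat\eta^{(j)}-\eta).
$$
Since $\lfloor m/3\rfloor\ge m/5$, each of the error vectors $\hat\delta^{(j)}-\delta$ and $\hat\eta^{(j)}-\eta$ has independent centered coordinates with variance at most $v=20/m$.

If $e$ and $e'$ are independent centered vectors with covariance matrices $\Sigma$ and $\Sigma'$ of operator norm at most $\sigma^2$, then
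$$
E\langle\Pi e,e'\rangle^2=\operatorname{tr}(\Pi\Sigma\Pi\Sigma')\le\sigma^4\kappa. \tag{2}
$$

*Level.* Under $H_0$, we have $r_\theta=0$ for some $|\theta|\le1$. For this $\theta$, (2) gives $ET(\theta)^2\le(4v)^2\kappa$. Rejection implies $T(\theta)>4v\sqrt{\kappa/\alpha}$, which has probability at most $\alpha$.

*Estimation.* For every $\theta$,
$$
T(\theta)-\|r_\theta\|^2=-\|r_\theta-\Pi r_\theta\|^2+\langle\Pi r_\theta,e^{(1)}_\theta+e^{(2)}_\theta\rangle+\langle\Pi e^{(1)}_\theta,e^{(2)}_\theta\rangle .
$$
Let $\Pi'$ project onto the span of $\Pi\delta$ and $\Pi\eta$, and define
$$
U=\sup_{|\theta|\le1}\|\Pi'(e^{(1)}_\theta+e^{(2)}_\theta)\|,\qquad
W=2\mathcal E+\sup_{|\theta|\le1}|\langle\Pi e^{(1)}_\theta,e^{(2)}_\theta\rangle|.
$$
Each supremum is bounded by a sum of four terms that do not involve $\theta$. As $\Pi'$ has rank at most two, $EU^2\le32v$. By (2), $EW\le2\mathcal E+4v\sqrt\kappa$.

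For $|\theta|\le 1$, put $x=\|r_\theta\|$ and $y=\max\{T(\theta),0\}^{1/2}$. Then $|y-x|(x+y)\le xU+W$. Since $x+y\ge\max(x,|y-x|)$, it follows that $|y-x|\le U+\sqrt W$. Minimizing over $\theta$ and then averaging over fold 0 gives
$$
E(\hat\Delta-\Delta)^2\le\frac{2EU^2+2EW}{K}\le C\,\frac{\sqrt{E\kappa}+mE\mathcal E}{n}.
$$

*Power.* Failure to reject implies $\Delta^2\le2(\hat\Delta-\Delta)^2+160\sqrt{\kappa/\alpha}/n$. Markov's inequality completes the proof. ∎

## S2 Upper bounds in Theorems 1 and 2

### S2.1 A counting lemma

Work on one grid $\{0,\dots,N-1\}^q$. Every cube has side $\ell\le2N$. Put $\omega_I=\eta_{\max I^+}-\eta_{\min I^-}$ if $I$ is interior, and $\omega_I=s$ otherwise. Let $\gamma_I=\ell^{q/2}\omega_I$. For a set $\mathcal L$ of side lengths, define
$$
\Gamma(\mathcal L)=sN^{q-1}\max_{\ell\in\mathcal L}\ell^{1-q/2},\qquad\Gamma(\emptyset)=0 .
$$

**Lemma S1.** *For every $\lambda>0$, at most $C\,\Gamma(\mathcal L)/\lambda$ cubes with side in $\mathcal L$ satisfy $\gamma_I>\lambda$.*

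For $q=2$, summing over scales would lose a logarithm. Its absence parallels the weak-$\ell^1$ estimate of Cohen et al. (1999) for Haar coefficients of functions of bounded variation. We give a direct proof, using the farthest-point ordering of Gonzalez (1985).

*Proof.* The cubes of side $\ell$ fall into at most $q\lceil N/\ell\rceil^{q-1}$ diagonal sequences $I,I^+,I^{++},\dots$. Each sequence contains at most three non-interior cubes. For its interior cubes, the $\omega_I$ are increments of a monotone sequence over intervals that overlap at most three times. Hence
$$
\sum_{I\text{ of side }\ell}\gamma_I\le6qs\,\ell^{q/2}\lceil N/\ell\rceil^{q-1}\le CsN^{q-1}\ell^{1-q/2}.
$$
If $q\ne2$, the sum over $\ell\in\mathcal L$ is geometric, and the lemma follows.

Now let $q=2$. There are at most $CN/\ell$ non-interior squares of side $\ell$, and they are counted only if $\ell>\lambda/s$. They contribute at most $CsN/\lambda$ in total. It remains to count interior squares.

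Extend $\eta$ to $\mathbb Z^2$ by projecting each coordinate onto $[0,N-1]$. Define a measure by $\mu(\{y\})=\eta_{y+\mathbf 1}-\eta_y$ if $|y_1-y_2|\le5N$, and $\mu(\{y\})=0$ otherwise. Each diagonal has mass at most $s$, so the total mass is at most $11sN$. Call a dyadic square of $\mathbb Z^2$ *heavy* if its mass exceeds $\lambda/209$. The minimal heavy squares are disjoint. Choose one point in each to form a set $\mathcal P$. Then $|\mathcal P|\le CsN/\lambda$, and every heavy square contains a point of $\mathcal P$.

Let $I$ be interior, with side $\ell$, lowest corner $x$ and $\ell\omega_I>\lambda$. For each integer $z$ with $|z|\le4\ell$, consider the diagonal segment
$$
\{x+(z,0)+t\mathbf 1:\ -5\ell\le t<6\ell\}.
$$
By telescoping and monotonicity, its mass is at least $\eta_{x+2\ell\mathbf 1}-\eta_{x-\ell\mathbf 1}\ge\omega_I$. All these segments lie in $x+[-9\ell,10\ell)\times[-5\ell,6\ell)$, which is a union of 209 dyadic squares of side $\ell$.

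The $\ell$ segments with $3\ell<z\le4\ell$ have total mass above $\lambda$, so their union meets a heavy square among these 209. That square contains some $p\in\mathcal P$, and $(p_1-p_2)-(x_1-x_2)>\ell$. The segments with $-4\ell\le z<-3\ell$ likewise give $p'\in\mathcal P$ with $(p'_1-p'_2)-(x_1-x_2)<-\ell$. In the supremum norm, $p$ and $p'$ are more than $\ell$ apart and both are within $10\ell$ of $x$.

List $\mathcal P$ as $p^{1},p^{2},\dots$, each time choosing a point farthest from those already listed. Let $d_i$ be that distance, with $d_1=\infty$. The $d_i$ are nonincreasing, so every point of $\mathcal P$ is within $\ell/2$ of some $p^i$ with $d_i>\ell/2$. The points $p$ and $p'$ must have distinct such representatives, say $p^i$ and $p^j$ with $i<j$. Both are within $11\ell$ of $x$, so $\ell/2<d_j\le22\ell$.

Charge $I$ to $p^j$. Given $p^j$, there are boundedly many choices of $\ell$, and then of $x$. The number of such squares $I$ is therefore at most $C|\mathcal P|$. ∎

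### S2.2 Size and accuracy of the partition

**Lemma S2.** *On one grid, let $F$ be the number of cubes with side greater than $\ell_0$. The bins of Steps I and II satisfy*
$$
E\kappa\le CM^q\big\{1+F+\sqrt m\,\Gamma(\{\ell:M<\ell\le\ell_0\})\big\},\qquad
mE\mathcal E\le C\sqrt m\,M^{-q/2}\,\Gamma(\{\ell:\ell\le\ell_0/M\}).
$$

*Proof. Number of bins.* Call a cube *active* if $\ell>\ell_0$ or $\gamma_I>\tau/(2\sqrt m)$. An inactive cube that is not interior is never flagged. For an interior cube, put $\psi_I=\ell^{-q/2}(1_{I^+}-1_{I^-})$. Then $\ell^{q/2}\hat V_I=\langle\psi_I,\hat\eta^{(0)}\rangle$ and $\langle\psi_I,\eta\rangle\le\gamma_I$.

Consider $j$ inactive interior cubes with distinct sides, and let $\psi$ be the sum of their vectors $\psi_I$. For sides $\ell'\le\ell$ we have $|\langle\psi_I,\psi_{I'}\rangle|\le2(\ell'/\ell)^{q/2}$, so $\|\psi\|^2\le12j$. If all $j$ cubes are flagged, then $\langle\psi,\hat\eta^{(0)}-\eta\rangle>j\tau/(2\sqrt m)$. Hoeffding's inequality gives
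$$
P\{\langle\psi,\hat\eta^{(0)}-\eta\rangle>x\}\le\exp\{-mx^2/(40\|\psi\|^2)\}.
$$
Thus all $j$ cubes are flagged with probability at most $\exp(-j\tau^2/1920)\le2^{-(q+1)j}$.

Assign each cube of side greater than $M$ to the smallest active cube containing it, or to the root if there is none. A cube lying $j\ge0$ generations below its assigned cube can be split only if $j$ nested inactive cubes are all flagged. The expected number of split cubes assigned to any one cube is therefore at most $\sum_{j\ge0}2^{qj}2^{-(q+1)j}=2$.

There are at most $1+2^q\,\#\{\text{split cubes}\}$ leaves, each containing at most $M^q$ bins. Counting the active cubes of side greater than $M$ by Lemma S1 proves the first bound.

*Approximation error.* For a cube $Q$ of side $u$, let $V_Q$ be the difference in $\eta$ between the largest and smallest grid points of $Q$. Put $c_Q=u^{q/2}V_Q$, so that $c_Q\le\gamma_Q$. By (1), a bin $Q$ contributes at most $2c_Q^2$ to $\mathcal E$, and it contributes nothing if $u=1$.

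If $u\ge2$, then $Q$ is a bin only if its ancestor $I$ of side $Mu$ is unflagged. This requires $u\le\ell_0/M$. Put $\lambda=\tau(mM^q)^{-1/2}$, so that the threshold for $I$ is $\lambda u^{-q/2}$.

Every point of $I^+$ lies above every point of $I$, and every point of $I^-$ lies below. Hence $E\hat V_I\ge V_Q$, which also holds when $\hat V_I=s$. Moreover, $\operatorname{Var}\hat V_I\le40/(mM^qu^q)$. If $c_Q>2\lambda$, Chebyshev's inequality shows that $I$ is unflagged with probability at most $160/(mM^qc_Q^2)\le\lambda^2/c_Q^2$. Summing over cubes of side at most $\ell_0/M$ gives
$$
E\mathcal E\le2\sum_Q\min(\gamma_Q,2\lambda)^2=4\int_0^{2\lambda}t\,\#\{Q:\gamma_Q>t\}\,dt\le C\lambda\,\Gamma(\{\ell:\ell\le\ell_0/M\}),
$$
by Lemma S1. ∎

### S2.3 Choice of tuning parameters

If $k=K$, use one bin per version. Otherwise we verify the two conditions of Proposition 1.

*Theorem 1.* Let $b=(nJ^2s^2)^{1/3}$, so that $b\ge J$ and $k=b^{4/3}$. Take $\ell_0=K/b$, and let $M$ be the power of two in $[b^{1/3},2b^{1/3})$. Then $Js\sqrt{m\ell_0}=b$.

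A chain of length $N_j$ has at most $3N_j/\ell$ cubes of side $\ell$. Hence the $J$ chains together have at most $6K/\ell_0=6b$ cubes of side greater than $\ell_0$. Summing Lemma S2 over the chains gives
$$
E\kappa\le CM(J+b)\le Ck,\qquad mE\mathcal E\le Cb/M\le C\sqrt k .
$$

*Theorem 2.* Put $R=mN^{2q-2}=nK^{1-2/q}$. The stated values of $k$ all equal
$$
k=\min\{K,\ R^{(2q+2)/(3q+2)}\}, \tag{3}
$$
because $R^{2/3}\ge K$ when $q\ge4$. With $\ell_0=\infty$ and $M\asymp R^{1/(3q+2)}$, Lemma S2 gives
$$
E\kappa\le C(M^q+\sqrt R\,M^{1+q/2})\le Ck,\qquad mE\mathcal E\le C\sqrt R\,M^{-q/2}\le C\sqrt k.\qquad∎
$$

## S3 Lower bounds in Theorems 1 and 2

### S3.1 A hidden staircase

**Lemma S3.** *Let $\mathcal G$ consist of $J$ mutually incomparable copies of $\{0,\dots,N-1\}^q$, with $N\ge2$. Suppose that real numbers $w,M,B,L\ge1$ and $a_0>0$ satisfy*

- *(a) $wMB\le N$, $L\le B$ and $La_0\le s$;*
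- *(b) $JLB^{q-1}M^{q-2}(mw^qa_0^2)^2\le1$;*
- *(c) $m(Mw)^qa_0^2\le1$.*

*Then*
$$
(\epsilon^*)^2\ge c\,JL(BM)^{q-1}w^qa_0^2/K ,
$$
*and the bound holds even if the null hypothesis is reduced to $\delta=0$. If $M=1$, it holds for tests that know $\eta$. For tests that do not use $D$, condition (c) can be replaced by its consequence*

- *(c′) $M^{q-1}(mw^qa_0^2)^2\le1$.*

*Proof. Rounding.* Replace each $x\in\{w,M,B\}$ by $\max(1,\lfloor x/2\rfloor)$. Then replace $L$ by $\min(\lfloor L\rfloor,\lceil B/2\rceil)$. Each parameter decreases by a factor of at most 8. We may thus assume that all four are integers, that $wMB\le N/2$ and $L\le\lceil B/2\rceil$, and that (b) holds with 4 on the right. Put $a=\varepsilon a_0$, for a constant $\varepsilon\le1/4$ to be chosen.

*Geometry.* The *rank* of a point of $\{0,\dots,M-1\}^q$ is the sum of its coordinates. Call a rank *full* if at least $M^{q-1}/(2q)$ points have it. There are at most $qM$ ranks, so the full ranks contain at least half of the points. Each rank contains at most $M^{q-1}$ points, so at least $\lceil M/2\rceil$ ranks are full. The same holds with $B$ in place of $M$.

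In each copy of the grid, divide the box $\{0,\dots,wMB-1\}^q$ into $B^q$ *blocks* of side $Mw$. Divide each block into $M^q$ *cells* of side $w$. Blocks are ranked by their position in the box, and cells by their position in the block. Choose full block ranks $t_1<\dots<t_L$, and call the blocks with these ranks *live*.

Independently for each live block, draw $\rho$ uniformly from the set $\mathcal R$ of full cell ranks. Call the cells of rank $\rho$ *marked*, and give them independent fair signs $\sigma$.

*Population.* Let $D(0_g)=0$ for every $g$, and let $Y(0)$ be an independent fair coin. The population contains always-compliers of mass $1/4$, and disjoint groups $S_l^+$ and $S_l^-$ of mass $a$ each, for $l=1,\dots,L$. Everyone else never takes treatment.

At a version outside the boxes, all these groups comply. At a version in a block of rank $t$, both $S_l^+$ and $S_l^-$ comply if $t_l<t$, and neither complies if $t_l>t$. If $t_l=t$, then:

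- neither group complies in cells of rank below $\rho$;
- only $S_l^\sigma$ complies in a marked cell of sign $\sigma$;
- both groups comply in cells of rank above $\rho$.

Passing to a different, larger block strictly raises the block rank. Passing to a different, larger cell in the same block strictly raises the cell rank. The complement of each box is upward closed. Hence the complier sets are nested. Since $2La\le s/2$, Assumption 2 holds and $\eta_g\in[1/4,3/4]$. The vector $\eta$ depends on the ranks $\rho$ but not on the signs.

Under the null, $Y(1)$ is an independent fair coin, so $\delta=0$. Under the alternative, $Y(1)=1$ on each $S_l^+$, $Y(1)=0$ on each $S_l^-$, and $Y(1)$ is a fair coin elsewhere. Then $\delta_g=\sigma a/2$ on marked cells and $\delta_g=0$ elsewhere.

*Separation.* There are at least $JL(BM)^{q-1}/(4q^2)$ marked cells. At least half of the versions lie outside the boxes, where $\eta$ takes its largest value. The support of $\delta$ therefore carries at most half of $\|\eta\|^2$. By the Cauchy–Schwarz inequality, every alternative satisfies
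$$
K\Delta^2=\|\delta\|^2-\frac{\langle\delta,\eta\rangle^2}{\|\eta\|^2}\ge\frac{\|\delta\|^2}{2}\ge\frac{JL(BM)^{q-1}w^qa^2}{32q^2}.
$$

*Indistinguishability.* Let $P_0$ and $P_1$ be the laws of the data under the null and the alternative, averaged over ranks and signs. Both are products over blocks and the remaining versions, and they differ only on live blocks.

Fix a live block, and let $X$ collect its assignments and treatments. The law $p_r$ of $X$ given $\rho=r$ is the same under both hypotheses and does not depend on the signs. Let $\pi_r=p_r/\sum_{r'}p_{r'}$ be the posterior probability that $\rho=r$.

Given $X$, the outcomes under $P_0$ are independent fair coins. Under the alternative, the only change is that a treated participant in a marked cell has success probability $(1+\sigma\beta)/2$, where $\beta=a/\eta_g\le4a$. The likelihood ratio for the block is thus $\sum_r\pi_r(X)\Lambda_r$, where
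$$
\Lambda_r=\prod_{\text{cells of rank }r}E_\sigma\prod_{i\text{ treated in the cell}}\{1+\sigma\beta(2Y_i-1)\}.
$$
Given $X$, the $\Lambda_r$ have mean one under $P_0$. They are independent because they involve disjoint sets of outcomes. A cell with $n'\le mw^q$ treated participants contributes a factor whose second moment is
$$
\tfrac12\{(1+\beta^2)^{n'}+(1-\beta^2)^{n'}\}\le\cosh(n'\beta^2)\le\exp(n'^2\beta^4/2).
$$
By (c′),
$$
\operatorname{Var}_0(\Lambda_r\mid X)\le\exp\{128M^{q-1}(mw^qa^2)^2\}-1\le CM^{q-1}(mw^qa^2)^2. \tag{4}
$$

Next we show that the compliance records do not locate $\rho$. Changing $\rho$ changes each compliance rate in the block by at most $2a$. Since $\eta_g(1-\eta_g)\ge3/16$ and $A$ is a fair coin, condition (c) gives
$$
\sum_x\frac{p_r(x)^2}{p_{r'}(x)}\le(1+11a^2)^{m(Mw)^q}\le e .
$$
Let $\bar p$ be the average of the $p_r$. By convexity of $t\mapsto1/t$,
$$
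E_0\sum_r\pi_r(X)^2=\frac1{|\mathcal R|^2}\sum_r\sum_x\frac{p_r(x)^2}{\bar p(x)}\le\frac1{|\mathcal R|^3}\sum_{r,r'}\sum_x\frac{p_r(x)^2}{p_{r'}(x)}\le\frac{2e}{M}. \tag{5}
$$

The chi-squared divergence for the block equals $E_0\sum_r\pi_r(X)^2\operatorname{Var}_0(\Lambda_r\mid X)$. By (4) and (5), it is at most $CM^{q-2}(mw^qa^2)^2$. There are at most $JLB^{q-1}$ live blocks, so (b) yields
$$
1+\chi^2(P_1,P_0)\le\exp(C\varepsilon^4).
$$
For $\varepsilon$ small enough, the total variation distance between $P_0$ and $P_1$ is below $1-2\alpha$. No test can then have both error probabilities at most $\alpha$.

If $M=1$, then $\rho$ is constant, and all the laws above have the same $\eta$. If $D$ is not observed, let $X$ collect only the assignments, replace "treated" by "assigned to treatment", and take $\beta=a$. Then $\pi_r=1/|\mathcal R|$, so (5) holds without (c). ∎

### S3.2 Choice of parameters

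*Theorem 1.* Let $\nu=nJ^2s^2$, so that $\nu\ge J^3$, and let $k=\min(K,\nu^{4/9})$. Take
$$
M=\max(1,k^{5/2}/\nu),\qquad w=K/k,\qquad B=L=\frac{k}{JM},\qquad a_0^2=\frac{M\sqrt k}{n}. \tag{6}
$$
We have $k\ge J$ and $Jk^{3/2}\le\nu$, so $L\ge1$. Also $wMB=N$ and $(La_0)^2=s^2k^{5/2}/(M\nu)\le s^2$, which gives (a).

Since $mwa_0^2=M/\sqrt k$, condition (b) holds with equality. Condition (c) reads $M\le k^{1/4}$, and it follows from $k\le\nu^{4/9}$. Lemma S3 gives $(\epsilon^*)^2\ge c\sqrt k/n$.

*Theorem 2.* With $R=mN^{2q-2}$ and $k$ as in (3), take $J=w=1$ and
$$
M=\max(1,k^{3/2}/R),\qquad B=N/M,\qquad L=\frac{k}{MN^{q-1}},\qquad a_0^2=\frac{M}{m\sqrt k}.
$$
We have $N^{q-1}\le k\le R$ and $N^{q-1}\le\sqrt R$, so $L\ge1$. Next, $k\le K$ gives $L\le B$, and $(La_0)^2=k^{3/2}/(MR)\le1$. This proves (a).

Condition (b) holds with equality. Condition (c) reads $M^{q+1}\le\sqrt k$, and it follows from $k\le R^{(2q+2)/(3q+2)}$. Lemma S3 again gives $(\epsilon^*)^2\ge c\sqrt k/n$. ∎

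## S4 Proof of Proposition 2

*Part 1.* One bin per version gives the upper bound without using nesting.

For the lower bound, let $a^2=\varepsilon^2\sqrt K/n$ with $\varepsilon\le1/12$. As before, let $D(0_g)=0$ and let $Y(0)$ be an independent fair coin. Take three groups:

- $S^0$, of mass $1/4$, with $Y(1)$ a fair coin;
- $S^+$, of mass $a$, with $Y(1)=1$;
- $S^-$, of mass $2a$, with $Y(1)=0$.

Fix a set $\mathcal G'$ of $\lfloor K/2\rfloor$ versions. Under the alternative, each version in $\mathcal G'$ independently has complier set $S^0\cup S^+$ or $S^0\cup S^+\cup S^-$, with equal probabilities. The other versions have complier set $S^0$. These sets always form a chain.

Here $|\delta_g|=a/2$ on $\mathcal G'$ and $\delta_g=0$ elsewhere. Since $\eta_g\in[1/4,1/2]$, the set $\mathcal G'$ carries at most $4/5$ of $\|\eta\|^2$. Hence $\Delta^2\ge\|\delta\|^2/(5K)\ge a^2/60$.

Under the null, let $Y(1)$ be a fair coin for everyone, and let compliance be $1/4+2a$ on $\mathcal G'$ and $1/4$ elsewhere. Let $p$ be the null law of one observation $(A,D,Y)$ from a version in $\mathcal G'$. Its two alternative laws average to $p$, and they have the form $p(1\pm h)$ with $|h|\le8a$. Therefore
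$$
1+\chi^2\le\cosh(64ma^2)^{K/2}\le\exp(C\varepsilon^4).
$$
Taking $\varepsilon$ small proves the lower bound.

*Part 2.* Let $k=\min(K,n^{2/5})$. The choice (6), with $J=s=1$, has $M=1$ and satisfies (a)–(c). Lemma S3 gives the lower bound.

For the upper bound when $k<K$, group the versions by the value of $\lfloor k\eta_g\rfloor$. There are at most $k+1$ bins. By (1), $m\mathcal E\le2n/k^2=2\sqrt k$, so Proposition 1 applies.

*Part 3.* For the upper bound, fix $\theta=0$ in Step III. The proof of Proposition 1 is unchanged, with $\|\delta\|/\sqrt K$ in place of $\Delta$. The matching lower bound follows from Section S3, because its null laws have $\delta=0$ and its alternatives satisfy $\|\delta\|/\sqrt K\ge\Delta$.

For tests that do not use $D$, take (6) with $J=s=1$ and $k=\min(K,n^{1/2})$. Then $M\le\sqrt k$, so $L\ge1$ and conditions (a), (b) and (c′) hold. Lemma S3 gives the stated bound. ∎
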